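# A SHORT PROOF OF CONVERGENCE RATES FOR PARTIALLY-GLOBAL FRÉCHET REGRESSION

Claude

*Autonomous unpublished manuscript*

*Abstract:* We give one short proof of the pointwise convergence rates of Tucker and Wu (2025) for partially-global Fréchet regression. It covers local linear smoothing of a scalar predictor and local constant smoothing of a predictor in a metric space. Subtracting the population slope from the squared distances leaves two averages, and one textbook maximal inequality controls both. We assume a totally bounded response space, standard kernel, growth and entropy conditions, and fourth moments of the Euclidean predictors. We also assume smooth increments of the conditional Fréchet function and a bound on the in-sample error of the smoother, which we verify under explicit conditions. The rate for the stochastic term alone further needs an upper bound on the bandwidth. Examples show that the increment condition, some condition on the design away from the target point, and a bandwidth bound cannot be omitted.

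*Key words and phrases:* Convergence rate, Fréchet regression, maximal inequality, non-Euclidean predictor, partially linear model.

## 1. Introduction

Distributions, covariance matrices and networks are now common responses in regression. They often carry a distance but no linear structure, so an estimator must be defined as a minimizer and studied through its objective function.

Petersen and Müller (2019) introduced global and local Fréchet regression for such responses. Tucker and Wu (2025), hereafter TW, joined the two by profiling (Severini and Wong, 1992) and allowed the local predictor to lie in a metric space. Their main result is a pointwise convergence rate. They reach it through six theorems, a bias bound and a stochastic bound in each of three settings, and draw on results of Speckman (1988) and Ferraty and Vieu (2006).

Wang, Zhang and Xu (2025) use the same division into bias and stochastic terms for varying-coefficient models. For purely local estimators, Schötz (2022) needs a growth condition only at the true regression function. Schötz (2026) and Im and Kurisu (2026) avoid entropy conditions for local constant smoothing by restricting the geometry of the response space. These arguments do not treat the profile estimator, and we know of no proof of its rates other than that of TW.

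In this paper, we treat all three settings at once. The profile estimator fits linear functions of the Euclidean predictors exactly, so the population slope can be removed before any estimate is made. The estimated inverse matrices then need only be bounded in probability. We use no limit theorem for partially linear or functional regression, no entropy condition for the bias, and not the requirement $nh^2\to\infty$. The underlying residual calculation is that of Robinson (1988) and Speckman (1988) for real responses.

Our hypotheses are not identical to those printed in TW. Their Assumptions P1, K1 and L1–L4 appear in a supplement that we could not consult. They describe these as analogues of the assumptions of Petersen and Müller (2019), and we read them in that way. On this reading, TW's Theorems 2, 3, 5 and 6 and Corollary 3 are false without further conditions. We therefore prove their rates, with the same exponents, under amended hypotheses. Section 8 lists the amendments and says which we have shown to be needed.

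Section 2 fixes notation, and Section 3 gives the identity behind the proof. Section 4 states the rates, and Sections 5 and 6 specialize them to the two smoothers. Section 7 contains the counterexamples, and Section 8 concludes. The remaining proofs are in the Supplementary Material at the end of this paper.

## 2. Set Up

Let $(\mathbf X_i,Z_i,Y_i)$, $i\le n$, be independent copies of $(\mathbf X,Z,Y)\in\mathcal R^p\times\mathcal Z\times\mathcal Y$. Here $(\mathcal Z,\delta)$ is a separable metric space, and $(\mathcal Y,d)$ is totally bounded with diameter $D$. We assume that regular conditional distributions exist, and that the minimizers below exist and are measurable. The point $(\mathbf x,z)$ is fixed. The positive constants $c$ and $C$ may change from line to line, and bounds are asserted for large $n$.

Put $\mathbf a(t)=E(\mathbf X|Z=t)$ and $\mathbf U=\mathbf X-\mathbf a(Z)$, and assume that $\Sigma=E(\mathbf U\mathbf U^T)$ is finite and positive definite. Write

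$$G(y)=d^2(Y,y),\qquad m_y(t)=E\{G(y)|Z=t\},\qquad \theta(y)=\Sigma^{-1}E\{\mathbf UG(y)\}.$$

For a kernel $K\ge0$ and a bandwidth $h$, we consider two smoothers.

- **Case L (local linear).** Here $\mathcal Z\subset\mathcal R$, $\delta(t,t')=|t-t'|$, $\mathbf q=(1,(Z-z)/h)^T$, $\varphi=h$ and $\alpha=2$.
- **Case C (local constant).** Here $\mathbf q=1$, $\varphi=P\{\delta(Z,z)\le h\}$, and $\alpha=\beta_0>0$ is a Hölder exponent.

Let $k=K\{\delta(Z,z)/h\}/\varphi$, $M=E(k\mathbf q\mathbf q^T)$ and $\widehat M=n^{-1}\sum_ik_i\mathbf q_i\mathbf q_i^T$. With $\iota$ the first coordinate vector, the population and sample smoothing weights at $z$ are

$$\zeta=\iota^TM^{-1}k\mathbf q,\qquad \ell_i=n^{-1}\iota^T\widehat M^{-1}k_i\mathbf q_i.$$

Let $H$ be the smoothing matrix. That is, $(Hv)_i$ is the value at $Z_i$ of the affine (Case L) or constant (Case C) least squares fit to $v\in\mathcal R^n$ with weights $K_{ij}=K\{\delta(Z_i,Z_j)/h\}$. This value is unique if $K(0)>0$. Any undetermined row of $H$ may be chosen as a function of $Z_1,\ldots,Z_n$.

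Put $R=I-H$, $\mathbb X=(\mathbf X_1,\ldots,\mathbf X_n)^T$, $\mathbf G=(G_1,\ldots,G_n)^T$ and $\widehat\Sigma=n^{-1}(R\mathbb X)^TR\mathbb X$. The three objective functions of TW are

$$
\begin{aligned}
S(y)&=m_y(z)+\{\mathbf x-\mathbf a(z)\}^T\theta(y),\\
\widetilde S(y)&=E\{\zeta G(y)\}+\{\mathbf x-E(\zeta\mathbf X)\}^T\theta(y),\\
\widehat S(y)&=\ell^T\mathbf G(y)+(\mathbf x-\mathbb X^T\ell)^T\widehat\Sigma^{-1}n^{-1}(R\mathbb X)^TR\mathbf G(y).
\end{aligned}
$$

Their minimizers are the target $s$, the smoothed target $\tilde s$ and the estimator $\hat s$. If $\widehat M$ or $\widehat\Sigma$ is singular, $\hat s$ is arbitrary.

## 3. Partial Residuals

Define the partial residual and its regression on $Z$ by

$$e(y)=G(y)-\mathbf X^T\theta(y),\qquad \mu_y(t)=m_y(t)-\mathbf a(t)^T\theta(y).$$

With $\gamma(y)=M^{-1}E\{k\mathbf qe(y)\}$ and $\mathbf e=(e_1,\ldots,e_n)^T$, put

$$Q(y)=\frac1n\sum_ik_i\mathbf q_i\{e_i(y)-\mathbf q_i^T\gamma(y)\},\qquad T(y)=\frac1n(R\mathbb X)^TR\mathbf e(y).$$

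Substituting $G=e+\mathbf X^T\theta$ in the objective functions gives

$$
\begin{aligned}
S(y)&=\mathbf x^T\theta(y)+\mu_y(z),\\
\widetilde S(y)&=\mathbf x^T\theta(y)+E\{\zeta e(y)\},\\
\widehat S(y)&=\mathbf x^T\theta(y)+\ell^T\mathbf e(y)+(\mathbf x-\mathbb X^T\ell)^T\widehat\Sigma^{-1}T(y).
\end{aligned}
$$

Since $\ell^T\mathbf e=\iota^T\widehat M^{-1}Q+\iota^T\gamma$ and $\iota^T\gamma=E(\zeta e)$, we have proved the following.

**Lemma 1.** *Whenever the inverses exist,*

$$\widetilde S(y)-S(y)=E\{\zeta\mu_y(Z)\}-\mu_y(z),\tag{3.1}$$

$$\widehat S(y)-\widetilde S(y)=\iota^T\widehat M^{-1}Q(y)+(\mathbf x-\mathbb X^T\ell)^T\widehat\Sigma^{-1}T(y).\tag{3.2}$$

The factors multiplying $Q$ and $T$ do not depend on $y$. This is why they need no convergence rate.

## 4. Theoretical Properties for Partially-Global Fréchet Regression

**Assumption A1.** *We have $h\to0$, $n\varphi\to\infty$ and $E\|\mathbf X\|^4<\infty$.*

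*In Case L, $K$ is a symmetric density with $\int\{K(v)+K^2(v)\}(1+v^4)dv<\infty$. Further, $Z$ has a density $f$ that is bounded away from zero near $z$, and $f(t)E(1+\|\mathbf X\|^2|Z=t)$ is bounded.*

*In Case C, $K$ is bounded and vanishes outside $[0,1]$, $E(k)\ge c$, and $E(\|\mathbf X\|^2|Z=t)$ is bounded near $z$.*

Let $\mathcal F$ consist of the coordinates of $\mathbf a$ and the normalized increments $(m_y-m_{y'})/d(y,y')$, $y\ne y'$.

**Assumption A2.** *For all $\psi\in\mathcal F$ and all $t$ in a fixed neighborhood of $z$, we have $|\psi''(t)|\le C$ in Case L and $|\psi(t)-\psi(z)|\le C\delta(t,z)^{\beta_0}$ in Case C.*

Im and Kurisu (2026, Condition S1) also place smoothness on increments.

**Assumption A3.** *For some $\beta_1>1$, $S(y)-S(s)\ge c\,d(y,s)^{\beta_1}$ for all $y$.*

**Assumption A4.** *For some $\beta_2>1$, $\widetilde S(y)-\widetilde S(\tilde s)\ge c\,d(y,\tilde s)^{\beta_2}$ for all $y$ and all large $n$.*

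Because $\mathcal Y$ is bounded, each of these is equivalent to the usual pair of conditions: local growth and a well-separated minimum.

Let $B(y,r)$ be a closed ball in $\mathcal Y$, let $N(\tau,A)$ be the covering number of $A\subset\mathcal Y$ at radius $\tau$, and put

$$J(A)=\int_0^{\operatorname{diam}A}\sqrt{1+\log N(\tau,A)}\,d\tau.$$

**Assumption A5.** *For some $\bar r>0$, $J\{B(s,r)\}\le Cr$ for all $r\le\bar r$.*

This is the bounded local entropy integral of Petersen and Müller (2019). We write A5′ for the same condition with center $\tilde s$, uniformly in large $n$.

These assumptions concern smoothing at $z$, but the estimator also smooths at every $Z_i$. To measure that error, identify $\psi$ with $(\psi(Z_1),\ldots,\psi(Z_n))^T$ and set

$$b_i=\sup_{\psi\in\mathcal F}|(R\psi)_i|,\qquad \sigma_i^2=1+E(\|\mathbf U_i\|^2|Z_i),$$

$$\rho_n=\frac1n\sum_i\Big(b_i^2+|H_{ii}|\sigma_i^2+\sum_jH_{ij}^2\sigma_j^2\Big).$$

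**Assumption A6.** *We have $\rho_n=O_p(\kappa_n)$ for positive numbers $\kappa_n\to0$, and $n^{-1}\sum_i(\sum_j|H_{ij}|)^2=O_p(1)$.*

Speckman (1988), on whom TW rely, assumes bias and trace bounds of this kind. We derive A6 from explicit conditions in Sections 5 and 6.

**Theorem 1.** *If A1–A3 hold, then $d(s,\tilde s)=O(h^{\alpha/(\beta_1-1)})$.*

**Theorem 2.** *Suppose that A1 and A6 hold, and let $\varepsilon_n=(n\varphi)^{-1/2}+\kappa_n$.*

*(a) Under A2, A3 and A5, $d(s,\hat s)=O(h^{\alpha/(\beta_1-1)})+O_p(\varepsilon_n^{1/(\beta_1-1)})$.*

*(b) Under A4 and A5′, $d(\tilde s,\hat s)=O_p(\varepsilon_n^{1/(\beta_2-1)})$.*

The rates of TW follow.

**Corollary 1.** *If A1–A6 hold with $\kappa_n=h^{2\alpha}+(n\varphi)^{-1/2}$, then*

$$d(s,\hat s)=O(h^{\alpha/(\beta_1-1)})+O_p\big[(n\varphi)^{-1/\{2(\beta_2-1)\}}\big].\tag{4.1}$$

*If in addition $n\varphi h^{2\alpha}=O(1)$, or if A5′ holds and $n\varphi h^{4\alpha}=O(1)$, then*

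$$d(\tilde s,\hat s)=O_p\big[(n\varphi)^{-1/\{2(\beta_2-1)\}}\big].\tag{4.2}$$

## 5. Local Linear Smoothing

Petersen and Müller (2019) assume that $f(z)>0$ and that the conditional densities of $Z$ given $Y$ have uniformly bounded continuous second derivatives. Suppose that the same holds given $\mathbf X$. Such densities are uniformly bounded. Each $\psi f$, $\psi\in\mathcal F$, is an average of them with a weight bounded by $2D$ or $\|\mathbf X\|$. When $E\|\mathbf X\|^2<\infty$, this gives A2 and the conditions on $f$ in A1.

**Proposition 1.** *In Case L, suppose that A1 holds, $K$ is bounded and nonincreasing on $[0,\infty)$, $E|Z|<\infty$, and $E(\|\mathbf U\|^2|Z)$ is bounded. Suppose also that $|\psi''|\le C$ for all $\psi\in\mathcal F$ on an interval containing $\mathcal Z$. Then A6 holds with $\kappa_n=h^4+(nh)^{-1/2}$.*

The support of $Z$ may be unbounded, and $f$ needs no lower bound away from $z$. Under these conditions and A3–A5, we obtain

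$$d(s,\hat s)=O(h^{2/(\beta_1-1)})+O_p\big[(nh)^{-1/\{2(\beta_2-1)\}}\big]$$

whenever $h\to0$ and $nh\to\infty$. This is the rate in TW's Corollary 1. Our Theorem 1 gives the rate in their Theorem 1. Equation (4.2) gives the rate in their Theorem 2 when $nh^5=O(1)$, and under A5′ when $nh^9=O(1)$.

## 6. Local Constant Smoothing

TW's Assumptions 1–3 and 5 imply A1, apart from the unconditional fourth moment. Only $E(k)\ge c$ needs comment. In the terminology of Ferraty and Vieu (2006), a type I kernel is bounded below on $[0,1]$, and a type II kernel is at least $c(1-v)$ there. In the latter case,

$$E(k)\ge\frac{c}{h\varphi}\int_0^hP\{\delta(Z,z)\le v\}dv,$$

which their Assumption 5 bounds below. Our A2 replaces their Assumption 4.

### 6.1. A non-Euclidean predictor alone

If there is no $\mathbf X$, the term $T$ is absent from (3.2). The proofs then apply without A6 and with $\kappa_n=0$. Theorem 1, Theorem 2(b) and (4.1) give the rates in TW's Theorem 3, Theorem 4 and Corollary 2, respectively, with no further bandwidth restriction.

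### 6.2. Euclidean and non-Euclidean predictors together

Let $\Phi(t)=E[K\{\delta(Z,t)/h\}]$.

**Proposition 2.** *In Case C, suppose that A1 holds, $K(0)>0$, and $E(\|\mathbf U\|^2|Z)$ is bounded. Suppose also that $|\psi(t)-\psi(t')|\le C\delta(t,t')^{\beta_0}$ whenever $\psi\in\mathcal F$ and $\delta(t,t')\le1$, and that*

$$E\{\Phi(Z)^{-1/2}\}=O(\varphi^{-1/2}).\tag{6.1}$$

*Then A6 holds with $\kappa_n=h^{2\beta_0}+(n\varphi)^{-1/2}$.*

Condition (6.1) says that typical design points are not much more isolated than $z$. For a type I kernel it holds if $\inf_tP\{\delta(Z,t)\le h\}\ge c\varphi$. Uniform small ball conditions of this kind are used for real responses by Aneiros-Pérez and Vieu (2006).

Under the conditions of Proposition 2 and A3–A5, Theorem 1 and (4.1) give the rates in TW's Theorem 5 and Corollary 3. Under either additional condition of our Corollary 1, (4.2) gives the rate in their Theorem 6.

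## 7. Counterexamples

The examples below are not used in the proofs.

**Example 1.** Smoothness of $m_y$ cannot replace smoothness of its increments.

Let $Z$ be uniform on $[0,1]$ with the usual distance, and let $Y=Z$ in $\mathcal Y=[0,1]$ with $d(y,y')=|y-y'|^{1/2}$. Take Case C with $z=0$ and $K(v)=2(1-v)$ on $[0,1]$. Then $m_y(t)=|t-y|$, so TW's Assumption 4 holds with exponent one. Also $S(y)=d^2(y,0)$, so $s=0$ and $\beta_1=2$. A5 holds because $N(\tau r,B(0,r))\le1+\tau^{-2}$.

However, $\tilde s$ is the weighted median $(1-2^{-1/2})h$. Thus $d(s,\tilde s)$ has exact order $h^{1/2}$, whereas TW's Theorem 3 asserts $O(h)$. Adding an independent bounded $\mathbf X$ gives $\theta=0$ and the same conclusion for their Theorem 5.

In the next two examples, $\mathcal Y$ is a compact interval with its usual distance. Each objective function is then a quadratic with leading coefficient one, minimized at the usual partially linear prediction truncated to $\mathcal Y$. Hence A3–A5 and A5′ hold with $\beta_1=\beta_2=2$.

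**Example 2.** The small ball probability at $z$ does not determine the rate.

Let $\mathcal Z$ be $[0,1]^3$ with the maximum distance, together with a point $z$ at distance one from every point of the cube. Let $Z=z$ with probability $1/2$, and otherwise let $Z$ be uniform on the cube. Let $X$ be independent of $Z$ and uniform on $\mathcal Y=[-1,1]$, and put $Y=X1\{Z=z\}$. Take $K=1_{[0,1]}$, $h=n^{-2/5}$ and $x=1/2$. Then A1, A2 and TW's Assumptions 1–5 hold with $\varphi=1/2$. The population slope is $1/2$, so $s=\tilde s=1/4$.

An observation in the cube has a neighbor within distance $h$ with probability at most $8nh^3\to0$. If it has none, its row of $R$ vanishes. The entries of $R\mathbb X$ are bounded by two, so the cube contributes $o_p(n)$ to $\|R\mathbb X\|^2$. Since $Y=0$ on the cube and $Y=X$ at $z$, the fitted slope tends to one, and $\hat s\to1/2$ in probability. This contradicts TW's Theorem 6 and Corollary 3. The partially linear model is misspecified here, which those statements allow.

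**Example 3.** The stochastic term needs an upper bound on $h$.

Let $Z$ have a smooth symmetric density that is positive exactly on $(-1,1)$. Put $a(t)=1/4+t^2/2$ and $X=a(Z)+U$, where $U$ is an independent standard normal variable. Given $(X,Z)$, let $Y\in\mathcal Y=[0,1]$ be Bernoulli with mean $a(Z)$. The partially linear model holds with slope zero. Take $(x,z)=(1,0)$, the uniform kernel and either smoother.

First fix $h$, and let $a_h(t)$ be the population smoother of $a$ at $t$. By the Glivenko–Cantelli theorem, the local sample moments converge uniformly on $[-1,1]$. Their limits are continuous, and the limiting design matrices are nonsingular. The fitted slope therefore tends to $\tau_h/(1+\tau_h)$, where $\tau_h=E\{a(Z)-a_h(Z)\}^2$. By symmetry, $a_h(0)$ is an average of $a$ over the window. Thus $a(0)<a_h(0)<3/4$, and $\tau_h>0$ by continuity. It follows that

$$\hat s-\tilde s\to g(h):=\{1-a_h(0)\}\frac{\tau_h}{1+\tau_h}>0$$

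in probability.

Now let $h\to0$ so slowly that $nh^2\to\infty$, $(nh)^{1/2}g(h)\to\infty$ and $P\{\hat s-\tilde s>g(h)/2\}\to1$. Then (4.2) fails, contrary to TW's Theorems 2 and 6.

## 8. Concluding Remarks

One identity and one maximal inequality give the rates for both smoothers. Beyond a term of order $n^{-1/2}$, profiling costs only $\rho_n$, which is of the size of a squared smoothing error.

Examples 1–3 show that three of our amendments are needed in some form: smoothness of increments, a condition on the design away from $z$, and a bandwidth bound for (4.2). We do not claim that the others are necessary. These are the fourth moment and the square integrability of $K$ in A1, the particular sufficient conditions in Propositions 1 and 2, and A5′. The last is used only for the stochastic term and plays no part in the main rate (4.1).

## Supplementary Material

For a scalar or vector function $F$ on $\mathcal Y$, let $\operatorname{Lip}F$ be its Lipschitz constant, and put

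$$\|F\|_A=\sup_{y,y'\in A}\|F(y)-F(y')\|\le J(A)\operatorname{Lip}F.$$

The triangle inequality gives $\operatorname{Lip}G\le2D$. Hence $\operatorname{Lip}\theta\le C$ and $\operatorname{Lip}e\le C(1+\|\mathbf X\|)$. It also follows that each $(\mu_y-\mu_{y'})/d(y,y')$ is a combination of $p+1$ members of $\mathcal F$ with bounded coefficients.

With $\Gamma=\|\mathbf q\|(\|\mathbf q\|+\|\mathbf X\|)$, Assumption A1 gives

$$\|M^{-1}\|\le C,\qquad E(k\Gamma)\le C,\qquad E(k^2\Gamma^2)\le C/\varphi.\tag{S.1}$$

In Case C this is immediate. In Case L, substitute $Z=z+hv$ and use $\Gamma\le\Gamma^2\le C(1+v^4)(1+\|\mathbf X\|^2)$. For the first bound, note that $M$ dominates $c\int_{-v_0}^{v_0}K(v)(1,v)^T(1,v)dv$, which is positive definite for a large fixed $v_0$.

### S1. Proof of Theorem 1

We claim that $|E\{\zeta\psi(Z)\}-\psi(z)|\le Ch^\alpha$ for all $\psi\in\mathcal F$. In Case C, $\zeta$ is nonnegative, has mean one and vanishes when $\delta(Z,z)>h$, so A2 gives the claim.

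In Case L, A1 gives $|\psi|f\le C$. Thus $\psi$ and $\psi''$ are uniformly bounded near $z$, and so are the coefficients of the tangent line $\pi$ to $\psi$ at $z$. Taylor's theorem near $z$ and these bounds away from $z$ give $|\psi(t)-\pi(t)|f(t)\le C(t-z)^2$ for all $t$. Since $E\{\zeta\pi(Z)\}=\psi(z)$ and $|\zeta|\le Ck\|\mathbf q\|$, the error is at most $Ch^2\int K(v)(1+|v|)v^2dv$.

The claim and (3.1) show that

$$\operatorname{Lip}(\widetilde S-S)\le Ch^\alpha.\tag{S.2}$$

As $\widetilde S(\tilde s)\le\widetilde S(s)$, we conclude that $c\,d(s,\tilde s)^{\beta_1}\le S(\tilde s)-S(s)\le Ch^\alpha d(s,\tilde s)$. ∎

### S2. Proof of Theorem 2

Our only empirical process tool is the standard inequality behind the central limit theorem of Jain and Marcus (1975).

**Lemma 2.** *If $W_1,\ldots,W_n$ are independent centered Lipschitz random functions from $\mathcal Y$ to a Euclidean space, then for every $A\subset\mathcal Y$,*

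$$E\Big\|\sum_iW_i\Big\|_A^2\le CJ(A)^2\sum_iE(\operatorname{Lip}W_i)^2,$$

*where $C$ depends only on the dimension.*

*Proof.* Work coordinatewise. By symmetrization, inserting independent random signs costs a factor of at most four. Given the $W_i$, Hoeffding's inequality shows that the signed sum has increments of sub-Gaussian norm at most $CLd(y,y')$, where $L^2=\sum_i(\operatorname{Lip}W_i)^2$. Dudley's bound states that the oscillation over $A$ of such a process has sub-Gaussian norm, and hence $L^2$ norm, at most $CLJ(A)$. These three facts are Lemma 2.3.6, Lemma 2.2.7 and Corollary 2.2.5 of van der Vaart and Wellner (1996). ∎

Put $\Delta=\widehat S-\widetilde S$, with $\Delta=0$ if $\widehat M$ or $\widehat\Sigma$ is singular.

**Lemma 3.** *Under A1 and A6, both matrices are invertible with probability tending to one, and $\operatorname{Lip}\Delta=O_p(1)$. Moreover, there are positive variables $\Lambda_n=O_p(1)$ such that, for every nonrandom $A\subset\mathcal Y$,*

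$$E(\|\Delta\|_A/\Lambda_n)\le C\varepsilon_nJ(A).$$

*Proof.* Write $J=J(A)$. We bound the ingredients of (3.2) in turn.

*The average $Q$.* Its summands are independent and centered, with Lipschitz constants at most $Ck_i\Gamma_i$. By Lemma 2 and (S.1),

$$E\|Q\|_A\le CJ(n\varphi)^{-1/2}.\tag{S.3}$$

*The average $T$.* Let $E'$ denote expectation given $Z_1,\ldots,Z_n$, and put

$$V(y)=e(y)-\mu_y(Z)=G(y)-m_y(Z)-\mathbf U^T\theta(y).$$

Both $\mathbf U$ and $V$ are centered given $Z$, and $\operatorname{Lip}V\le C(1+\|\mathbf U\|)$. The definition of $\theta$ gives $E\{\mathbf UV(y)\}=0$.

Let $\bar{\mathbf a}_i=(R\mathbf a)_i$ and $\bar\mu_i(y)=(R\mu_y)_i$, so that $\|\bar{\mathbf a}_i\|+\operatorname{Lip}\bar\mu_i\le Cb_i$. The $i$th rows of $R\mathbb X$ and $R\mathbf e$ are $(\mathbf U_i+\xi_i)^T$ and $V_i+\eta_i$, where

$$\xi_i=\bar{\mathbf a}_i-\sum_jH_{ij}\mathbf U_j,\qquad \eta_i=\bar\mu_i-\sum_jH_{ij}V_j.$$

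Conditional independence and Lemma 2 give

$$E'\sum_i\|\xi_i\|^2\le Cn\rho_n,\qquad E'\sum_i\|\eta_i\|_A^2\le CJ^2n\rho_n.\tag{S.4}$$

Multiplying out, we have $nT=T_1+T_2+T_3-T_4$, where

$$
\begin{aligned}
T_1&=\sum_i\mathbf U_iV_i,&T_2&=\sum_i(\xi_i\eta_i-2H_{ii}\mathbf U_iV_i),\\
T_3&=\sum_i(\bar{\mathbf a}_iV_i+\mathbf U_i\bar\mu_i),\qquad&T_4&=\sum_{i\ne j}(H_{ij}+H_{ji})\mathbf U_iV_j.
\end{aligned}
$$

Lemma 2 and the fourth moment give $E\|T_1\|_A\le CJn^{1/2}$. The Cauchy–Schwarz inequality, (S.4) and the bound $E'\|\mathbf U_iV_i\|_A\le CJ\sigma_i^2$ give $E'\|T_2\|_A\le CJn\rho_n$. With $\sigma_*=\max_i\sigma_i$, Lemma 2 applied conditionally gives $E'\|T_3\|_A^2\le CJ^2\sigma_*^2n\rho_n$.

For $T_4$ we use the usual decoupling device (see Vershynin, 2018, Section 6.1). Let $\mathcal I$ be a uniformly random subset of $\{1,\ldots,n\}$, independent of the data. Then $T_4$ is four times the average over $\mathcal I$ of

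$$\sum_{j\notin\mathcal I}\Big\{\sum_{i\in\mathcal I}(H_{ij}+H_{ji})\mathbf U_i\Big\}V_j.$$

Given $Z_1,\ldots,Z_n$, $\mathcal I$ and $(\mathbf U_i)_{i\in\mathcal I}$, the outer summands are independent and centered. Jensen's inequality, Lemma 2 and the conditional orthogonality of the $\mathbf U_i$ give

$$E'\|T_4\|_A^2\le CJ^2\sum_{i,j}(H_{ij}+H_{ji})^2\sigma_i^2\sigma_j^2\le CJ^2\sigma_*^2n\rho_n.$$

Now $\sigma_*(n\rho_n)^{1/2}\le\sigma_*^2+n\rho_n$, and $E\sigma_*^2\le(nE\sigma_1^4)^{1/2}\le Cn^{1/2}$. Since $\rho_n$ depends only on the $Z_i$, the four bounds yield

$$E\Big(\frac{\|T\|_A}{1+\rho_n/\kappa_n}\Big)\le CJ(n^{-1/2}+\kappa_n).\tag{S.5}$$

*The remaining factors.* By (S.1), $E\|\widehat M-M\|^2\le C/(n\varphi)\to0$. Hence $\|\widehat M^{-1}\|=O_p(1)$ and

$$\sum_i|\ell_i|(1+\|\mathbf X_i\|)\le\|\widehat M^{-1}\|\,\frac1n\sum_ik_i\Gamma_i=O_p(1).$$

By (S.4) and A6, $n^{-1}\sum_i\|\xi_i\|^2=o_p(1)$, so the law of large numbers gives $\widehat\Sigma\to\Sigma$ in probability. Thus $\nu_n=\|\widehat\Sigma^{-1}(\mathbf x-\mathbb X^T\ell)\|=O_p(1)$.

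Take $\Lambda_n=\|\widehat M^{-1}\|+\nu_n(1+\rho_n/\kappa_n)$, or $\Lambda_n=1$ if either matrix is singular. As $\varphi\le1$, the expectation bound follows from (3.2), (S.3) and (S.5).

Finally, $\operatorname{Lip}\widetilde S\le C$ by (S.1). The definition of $\widehat S$, the Cauchy–Schwarz inequality and A6 give

$$\operatorname{Lip}\widehat S\le2D\sum_i|\ell_i|+2D\nu_n(\operatorname{tr}\widehat\Sigma)^{1/2}\Big\{\frac1n\sum_i\Big(1+\sum_j|H_{ij}|\Big)^2\Big\}^{1/2}=O_p(1).\qquad∎$$

The last step is the standard peeling argument (compare van der Vaart and Wellner, 1996, Theorem 3.2.5).

**Lemma 4.** *Assume A1 and A6. Let $\beta>1$, and let $y_n$ be nonrandom points with $J\{B(y_n,r)\}\le Cr$ for $r\le\bar r$. If random variables $\hat r\ge0$ satisfy $c\hat r^\beta\le\|\Delta\|_{B(y_n,\hat r)}$, then $\hat r=O_p(\varepsilon_n^{1/(\beta-1)})$.*

*Proof.* For a finite $\tau$-net $A$ of $\mathcal Y$, we have $\|\Delta\|_{\mathcal Y}\le\|\Delta\|_A+2\tau\operatorname{Lip}\Delta$. Since $\tau$ is arbitrary, Lemma 3 gives $\|\Delta\|_{\mathcal Y}=o_p(1)$, and so $\hat r=o_p(1)$.

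Put $r_j=2^j\varepsilon_n^{1/(\beta-1)}$. If $r_{j-1}<\hat r\le r_j\le\bar r$ and $\Lambda_n\le L$, then $\|\Delta\|_{B(y_n,r_j)}/\Lambda_n\ge cr_{j-1}^\beta/L$. By Lemma 3 and Markov's inequality, this has probability at most $CL\varepsilon_nr_j^{1-\beta}=CL2^{j(1-\beta)}$. Therefore

$$P(\hat r>r_l)\le P(\hat r>\bar r/2)+P(\Lambda_n>L)+CL\sum_{j>l}2^{j(1-\beta)}.$$

Choose $L$ large, and then $l$ large. ∎

To prove Theorem 2, work on the event that both matrices are invertible, and set $\hat r=0$ outside it.

For (a), let $r=d(s,\hat s)$. Since $\widehat S(\hat s)\le\widehat S(s)$, A3 and (S.2) give

$$cr^{\beta_1}\le S(\hat s)-S(s)\le Ch^\alpha r+\|\Delta\|_{B(s,r)}.$$

Either $r^{\beta_1-1}\le2Ch^\alpha/c$, in which case we put $\hat r=0$, or $(c/2)r^{\beta_1}\le\|\Delta\|_{B(s,r)}$, in which case we put $\hat r=r$. Lemma 4 with $y_n=s$ proves (a).

For (b), let $\hat r=d(\tilde s,\hat s)$. By A4, $c\hat r^{\beta_2}\le\widetilde S(\hat s)-\widetilde S(\tilde s)\le\|\Delta\|_{B(\tilde s,\hat r)}$. Apply Lemma 4 with $y_n=\tilde s$. ∎

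### S3. Proof of Corollary 1

By Theorem 1, $\tilde s\to s$. Using (S.2) and the continuity of $S$, let $n\to\infty$ in A4. This shows that A3 also holds with exponent $\beta_2$. We may therefore apply Theorems 1 and 2(a) with $\beta=\min(\beta_1,\beta_2)$.

The term $h^{2\alpha}$ in $\kappa_n$ contributes $O_p(h^{2\alpha/(\beta-1)})$, which is below $h^{\alpha/(\beta-1)}$ with probability tending to one. Hence

$$d(s,\hat s)+d(s,\tilde s)=O(h^{\alpha/(\beta-1)})+O_p\big[(n\varphi)^{-1/\{2(\beta-1)\}}\big].$$

This implies (4.1). By the triangle inequality, it also implies (4.2) when $h^\alpha=O\{(n\varphi)^{-1/2}\}$. In the remaining case, $\varepsilon_n=O\{(n\varphi)^{-1/2}\}$ and Theorem 2(b) applies. ∎

### S4. Proofs of Propositions 1 and 2

Both proofs use the familiar principle that leverage controls the variance of a local fit (Loader, 1999). The cell count and the inverse moment bound are adapted from distribution-free kernel regression (Györfi et al., 2002).

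*Proof of Proposition 1.* Fix $c_0>0$ with $K(c_0)>0$. Cut the line into cells of length $c_0h$, and group the observations by cell. Within each group, let $\lambda_i$ be the diagonal entries of the orthogonal projection onto the vectors of values of affine functions. The $\lambda_i$ sum to at most two in each group. For any affine $\pi$, the Cauchy–Schwarz inequality gives

$$\pi(Z_i)^2\le\lambda_i\sum_{j\text{ in the group of }i}\pi(Z_j)^2\le C\lambda_i\sum_jK_{ij}\pi(Z_j)^2.$$

Let $\pi$ be the local fit to $v$ at $Z_i$. It is an orthogonal projection of $v$ for the weights $K_{ij}$, so

$$(Hv)_i^2\le C\lambda_i\sum_jK_{ij}\pi(Z_j)v_j\le C\lambda_i\sum_jK_{ij}v_j^2.\tag{S.6}$$

Taking $v$ to be the $i$th coordinate vector in the first inequality gives $|H_{ii}|\le C\lambda_i$. Taking $v_j=H_{ij}$ gives $\sum_jH_{ij}^2\le C\lambda_i$.

Next put $u_{ij}=|Z_i-Z_j|/h$ and $\omega_i=\sum_j|H_{ij}|(1+u_{ij}^2)$. Take $v_j=\operatorname{sign}(H_{ij})(1+u_{ij}^2)$ in (S.6), and sum over $i$ one cell at a time:

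$$\sum_i\omega_i^2\le C\sum_j\sum_i\lambda_iK(u_{ij})(1+u_{ij})^4\le Cn\sum_{l\ge0}K(c_0l)(1+l)^4\le Cn.$$

The series converges because $K$ is bounded and nonincreasing with a finite fourth moment. This proves the second part of A6. Since $H$ reproduces affine functions, Taylor's theorem gives $b_i\le Ch^2\omega_i$. Hence $\rho_n\le Ch^4+Cn^{-1}\sum_i\lambda_i$.

For any $\tau>0$, the number of occupied cells is at most $2\tau/(c_0h)+2+\#\{i:|Z_i|>\tau\}$. With $\tau=(nh)^{1/2}$, Markov's inequality bounds its mean by $C(n/h)^{1/2}$. Thus $E\rho_n\le C\{h^4+(nh)^{-1/2}\}$. ∎

*Proof of Proposition 2.* Row $i$ of $H$ is a probability vector supported on $\{j:\delta(Z_i,Z_j)\le h\}$. This gives the second part of A6, as well as $b_i\le Ch^{\beta_0}$ and $\sum_jH_{ij}^2\le\max_jH_{ij}\le CH_{ii}$.

Rescale $K$ so that $K\le1$, and put $W=\sum_{j\ne i}K_{ij}$. Then $H_{ii}\le(1+W)^{-1}=\int_0^1v^Wdv$. By convexity, $v^w\le1-w+wv$ for $w\in[0,1]$, so

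$$E(H_{ii}|Z_i)\le\int_0^1\{1-\Phi(Z_i)+\Phi(Z_i)v\}^{n-1}dv\le\min\Big\{1,\frac1{n\Phi(Z_i)}\Big\}\le\{n\Phi(Z_i)\}^{-1/2}.$$

By (6.1), $E\rho_n\le C\{h^{2\beta_0}+(n\varphi)^{-1/2}\}$. ∎
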